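# An equal-area rule for noise-induced synchronization in mean-field FitzHugh–Nagumo networks with slow recovery; Implications for universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touboul, Piette, Venance and Ermentrout observed that independent noise can make a network of excitable neurons fire in unison. They conjectured that excitability and confining interactions suffice for this to happen at suitable noise and coupling. We disprove the conjecture in the mean-field limit of their own FitzHugh–Nagumo model, with nonlinearity $v(1-v)(v-a)$ and recovery gain $b$. Suppose that $1/2<a<2$, that $b\ge 7/2$, and that the timescale ratio is below a constant depending only on $a$ and $b$. Then, for every positive noise level and every nonnegative coupling, all solutions with finite moments converge to one stationary law. The endpoints are sharp: if $a>0$ lies outside $[1/2,2]$ and the neuron has a single equilibrium, suitable noise and coupling produce infinitely many macroscopic spikes once recovery is slow enough. The dividing line is Maxwell's equal-area rule. For $a=b=4$ and slow recovery, the same rule gives the threshold dose at which high-frequency stimulation, in its averaged description, prevents synchrony whatever the noise and coupling.

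---

An excitable element ignores small perturbations and answers large ones with a spike. In a population of such elements, noise can create a collective rhythm that no element has by itself [2]. Touboul, Piette, Venance and Ermentrout [1] traced this effect to *pioneers*, neurons that noise carries to the excited state, where they accumulate until they pull the others along. Having found the phenomenon in four models, they conjectured that it is universal among excitable elements with confining interactions.

Rigorous results cover particular ranges of noise and coupling. After Scheutzow's example [3] and the Gaussian closure of Zaks and collaborators [4], Luçon and Poquet [5] constructed stable periodic solutions of the mean-field FitzHugh–Nagumo equation when noise and coupling dominate the intrinsic dynamics. Uniqueness and stability of the stationary law are known for weak coupling at fixed noise [6,7], and concentration is known for strong coupling [8]. Faugeras and Veltz [9] recently developed a local stability and bifurcation theory, with noise on both variables. A counterexample to universality requires more. It must be a single excitable neuron for which oscillations are excluded over the whole plane of noise and coupling.

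This paper gives such neurons within the reference model of [1] and locates where they end. The criterion is whether the resting well of the voltage potential is deeper than the excited well. That comparison is familiar from self-induced stochastic resonance of one neuron at vanishing noise [10]. Here it decides the behavior of the network at all noise levels and couplings. The main difficulty is weak noise, where a pioneer may be trapped for an exponentially long time and averaging over the voltage fails.

Section 1 states the results. Section 2 proves convergence when noise does not vanish or coupling is strong, and Section 3 treats weak noise. Section 4 proves sharpness and the application to stimulation.

## 1. Model and Equal-Area Rule

The mean-field limit of the unforced network of [1] is
$$dv=\big(f(v)-w+J(\mathbb Ev-v)\big)dt+\sigma\,dW,\qquad dw=\varepsilon(bv-w)\,dt,\tag{1}$$
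with $f(v)=v(1-v)(v-a)$ and $a>0$. All laws are assumed to have finite moments of every order.

For $b>(a-1)^2/4$, the origin is the only equilibrium of the isolated neuron. For $a\ne1$ and small $\varepsilon$ this is the classical excitable regime: a kick beyond $\min(a,1)$ produces a spike and a return to rest. Note that
$$\int_0^{\max(a,1)}f(v)\,dv<0\iff \tfrac12<a<2 .$$
Put $v_0=(1+a)/3$ and $\lambda=(a^2-a+1)/3$, so that $f(v_0+y)=f(v_0)+\lambda y-y^3$.

**Theorem 1.** *Let $1/2<a<2$ and $b\ge7/2$. There is $\varepsilon_0(a,b)>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, all $J\ge0$ and all $\sigma>0$, equation (1) has a unique stationary law, and every solution converges weakly to it.*

Thus the slow excitable neuron with $a=3/2$ and $b=4$ has no collective oscillation, stable or unstable, at any positive noise and any coupling. The simulations of [1] use $a=b=4$, which lies on the other side of the rule.

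**Theorem 2.** *Let $a\notin[1/2,2]$, $b>(a-1)^2/4$ and $\delta>0$. There are $J,\sigma>0$ such that, for all small $\varepsilon$, the solution started at rest satisfies*
$$\liminf_{t\to\infty}\mathbb Ev_t\le v_0-\sqrt\lambda+\delta,\qquad \limsup_{t\to\infty}\mathbb Ev_t\ge v_0+\sqrt\lambda-\delta .$$

In [1], Deep Brain Stimulation is modeled by a balanced square current of amplitude $A$ and period $T_s$. Its zero-mean primitive $Q$ has mean square $A^2T_s^2/48$ and mean cube zero. As in [17], the *averaged equation* is (1) with $f(v)$ replaced by the time average of $f(v+Q)$. This replaces $\lambda$ by $\lambda_A=\lambda-A^2T_s^2/16$.

**Corollary 3.** *Let $a=b=4$ and $d_*=4\sqrt{13/3-(55/54)^2}\approx7.26$. If $AT_s>d_*$, the averaged equation satisfies the conclusion of Theorem 1, with $\varepsilon_0$ depending on $AT_s$. If $AT_s<d_*$, it satisfies that of Theorem 2, with $\lambda_A$ in place of $\lambda$.*

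For the proofs, set $x=(v_0-v)/\sqrt\lambda$ and $h=(w-f(v_0))/\lambda^{3/2}$, and multiply time by $\lambda$. Let $c=(bv_0-f(v_0))/\lambda^{3/2}$ and $D=\sigma^2/(2\lambda^2)$. Renaming $b/\lambda,\varepsilon/\lambda,J/\lambda$ as $b,\varepsilon,J$, we obtain
$$dx=\big(h+Jm_t-\beta(x)\big)dt+\sqrt{2D}\,dW,\qquad dh=\varepsilon(c-bx-h)\,dt,\tag{2}$$
where $m_t=\mathbb Ex_t$ and $\beta(x)=x^3-x+Jx$. Pioneers now have $x<0$. The rest state $z_*=(x_*,h_*)$ satisfies $x_*>0$ and $h_*=x_*^3-x_*=c-bx_*$.

For equation (1) we have $x_*=v_0/\sqrt\lambda$, which exceeds $1$ exactly when $1/2<a<2$. Also, $b>(a-1)^2/4$ becomes $b>1-3x_*^2/4$, which implies $c>0$. It therefore suffices to prove Theorem 1 for (2) with $c>b\ge7/2$, and Theorem 2 for (2) with $0<c<b$.

## 2. Statistical Mechanics of the Resting Phase

In this section and the next, $c>b\ge7/2$. Hence $x_*>1$ and $h_*>0$.

### 2.1 Four regimes of noise and coupling

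Call a solution *entire* if it is defined for all real times and has bounded moments. Every solution has bounded moments (Appendix A.1), so its late time translates are tight and accumulate only on entire solutions. If there is just one entire solution, it is stationary and attracts all solutions.

Suppose then that $\varepsilon_n\to0$ and that, for some $J_n,D_n$, there are two distinct entire solutions $Z=(x,h)$ and $\tilde Z=(\tilde x,\tilde h)$. Along a subsequence, we are in one of four regimes:

- **Large noise:** $D/(1+J)\to\infty$.
- **Strong coupling:** $J\to\infty$ and $D/J\to\Sigma<\infty$.
- **Intermediate:** $J$ converges, and $D$ has a finite positive limit.
- **Weak noise:** $J$ converges and $D\to0$.

We reach a contradiction in each. We drop the index $n$ and also write $J,D,\beta$ for their limits. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in time. The positive constants $C,\kappa$ do not depend on $n$ or on time.

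Appendix A.1 gives, for entire solutions,
$$\|x_t\|_p+\|h_t\|_p\le C_p\big(1+\sqrt{D/(1+J)}\big).\tag{3}$$
A *driven neuron* solves (2) with $Jm_t$ replaced by a given bounded continuous input $u_t$. For bounded $J,D$, its moments stay bounded uniformly in $\varepsilon$ if they are bounded initially. The same holds for the difference of two independent copies.

Drive $Z$ and $\tilde Z$ by the same Brownian motion from a time $t_0$. With $(\xi,\zeta)=Z-\tilde Z$ and $q=x^2+x\tilde x+\tilde x^2\ge\frac34x^2$,
$$\frac12\frac{d}{dt}\mathbb E\Big[\xi^2+\frac{\zeta^2}{\varepsilon b}\Big]=\mathbb E[(1-q)\xi^2]-J\operatorname{Var}\xi-\frac{\mathbb E\zeta^2}{b}.\tag{4}$$
If this energy or an equivalent one decays exponentially, letting $t_0\to-\infty$ identifies the two solutions.

This settles **large noise**. Choose a smooth nonincreasing $G_0$ with compactly supported derivative and $G_0''\le x^2-5$. Choose a smooth $\omega\ge0$ that vanishes on $(-\infty,-1]$ and satisfies $\omega(h)+\omega(-h)=1$. Put
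$$G=1+D^{-1}\big[\omega(h)G_0(x)+\omega(-h)G_0(-x)\big].$$
Then $h\,\partial_xG\le C/D$, and $J|m|/D=o(1)$ by (3). So the drift of $G(Z_t)$ is at most $x^2-5+o(1)(1+|x|)$. Weighting $\xi^2$ by $G=1+O(1/D)$ changes the right side of (4) by at most $o(1)\mathbb E[(1+q)\xi^2+\zeta^2]$, besides this drift. Therefore
$$\frac d{dt}\mathbb E\Big[G\xi^2+\frac{\zeta^2}{\varepsilon b}\Big]\le-\mathbb E\xi^2-\frac{\mathbb E\zeta^2}{b},$$
as required.

### 2.2 The effective nullcline

In the other regimes the moments are bounded. For any times $t_n$, the processes $Z(t_n+\cdot)$ have subsequential limits in law, which we call *frozen limits*. These solve the first equation of (2) on $\mathbb R$, with $h$ constant in time. At strong coupling we take limits of $(m,\mathbb Eh)$ only. Translates and limits of frozen limits are frozen limits.

A bounded $C^1$ function on $\mathbb R$ has *extremal times*, at which it is arbitrarily close to its supremum (or infimum) and has arbitrarily small derivative. Frozen limits taken at extremal times of $\mathbb Eh_t$ satisfy
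$$\mathbb Eh=c-bm(0).\tag{5}$$

**Lemma 4.** *In the strong coupling and intermediate regimes, $h$ is deterministic in every frozen limit. There is an odd analytic function $F$, concave and at most $m-m^3$ on $[0,\infty)$, such that every frozen limit has the following properties.*

*(F1) If $m(0)=\min_{t\le0}m(t)$, then $F(m(0))+h\le0$. If $m(0)=\max_{t\le0}m(t)$, then $F(m(0))+h\ge0$.*

*(F2) The limits $m(\pm\infty)$ exist and are roots of $F+h$. They differ unless $m$ is constant.*

*Proof.* At strong coupling, let $dO=-JO\,dt+\sqrt{2D}\,dW$. The process $x-m-O$ relaxes at rate $J$ under a forcing bounded in every $L^p$, so it is $O(1/J)$. Frozen limits thus solve $m'=F(m)+h$ with $F(m)=(1-3\Sigma)m-m^3$, and the claims follow.

In the intermediate regime, consider $dx=(H(t)-\beta(x))dt+\sqrt{2D}\,dW$ with a deterministic field $H$. Solutions increase with $H$ and with the initial point. Eberle's reflection coupling [14], in which the field cancels, gives
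$$W_1(\text{law }x_t,\text{law }x_t')\le Ce^{-\kappa t}|x_0-x_0'|,\tag{6}$$
uniformly in $H$. Hence $\mathbb E[x\mid h]$ is nondecreasing in $h$ in a frozen limit, and $\operatorname{Cov}(x,h)\ge0$. Before the limit,
$$(\operatorname{Var}h)'=-2\varepsilon\big(\operatorname{Var}h+b\operatorname{Cov}(x,h)\big).$$
Evaluating at extremal times gives $\operatorname{Var}h=o(1)$.

Let $U_H(x)=\int_0^x\beta-Hx$, let $\nu_H\propto e^{-U_H/D}$, and let $M(H)$ be the mean of $\nu_H$. Define $F(m)=Jm-M^{-1}(m)$. The GHS inequality [13] states that $M$ is concave on $[0,\infty)$ when $U_0$ is even and $U_0'$ is convex on $[0,\infty)$. So $F$ is concave there.

Let $H\ge0$ and $m=M(H)$. Since $\int\beta\,d\nu_H=H$, we have $F(m)=m-\int x^3d\nu_H$. Chebyshev's association inequality gives
$$\int x^3d\nu_H=\int x^2\,|x|\tanh(H|x|/D)\,d\nu_H\ge m\int x^2d\nu_H\ge m^3 .$$
If $m\ge\ell$ on $(-\infty,0]$, comparison and (6) give $m(0)\ge M(h+J\ell)$. This and its mirror image prove (F1).

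For (F2) we use the usual free-energy argument [12]. The frozen equation is the Wasserstein gradient flow of the semiconvex functional
$$D\operatorname{Ent}(\,\cdot\mid\nu_{h+Jm})+\Phi(m),\qquad \Phi(m)=\tfrac J2m^2-D\log\!\int e^{-U_{h+Jm}/D}dx .$$
By the regularizing estimate and energy identity for such flows [18], this functional is bounded along entire solutions. Its dissipation, $D^2$ times the Fisher information relative to $\nu_{h+Jm}$, is thus integrable on $\mathbb R$. The measures $\nu_H$ satisfy logarithmic Sobolev and Talagrand inequalities uniformly in $H$, by the Bakry–Émery and Holley–Stroock criteria. So the relative entropy and $|m-M(h+Jm)|^2$ are integrable too.

Since $m$ is Lipschitz and $F+h$ has finitely many roots, $m(\pm\infty)$ exist and are roots. The free energy tends to $\Phi(m(\pm\infty))$. If the two limits agree, the dissipation vanishes and $m$ is constant. ∎

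Applying (F1) to limits of translates gives
$$F(\inf m)+h\le0\le F(\sup m)+h.\tag{7}$$
The equation $F(m)+c-bm=0$ has a unique positive root $m_e$, and $m_e\le x_*$. Put $h_e=c-bm_e$. The equal-area condition now enters:
$$h_e\ge h_*>0,\qquad F'(m_e)\le F(m_e)/m_e=-h_e/m_e<0.\tag{8}$$
So the equilibrium stays on a stable branch of the effective nullcline $F$, whatever the noise and coupling.

**Lemma 5.** *Whenever the conclusions of Lemma 4 hold, $m=m_e+o(1)$ and $\mathbb Eh=h_e+o(1)$.*

*Proof.* If a frozen limit has $h<h_e$, then (7) gives $\sup m<m_e$, which is incompatible with (5). Hence $\mathbb Eh\ge h_e-o(1)$.

We next show that $m>0$ for large $n$. By (F1) and $h>0$, there is $S$ such that, for large $n$, once $m$ has been positive for a time $S$ it remains positive. Suppose that $m(t_n)\le0$ along a subsequence. Then no frozen limit taken before $t_n-n$ can tend to a positive root. By (F2), each tends to a negative root, so each has $h\le\max_{m\ge0}(m-m^3)<1$.

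By compactness there is also $S_0$ such that every $t\le t_n-n$ starts an interval, of length between $1$ and $S_0$, on which $m$ has negative integral. Long time averages of $m$ before $t_n-n$ are therefore at most $0$. Those of $\mathbb Eh$ are then at least $c>1$, a contradiction.

Now $\inf m\ge0$. If $h>h_e$, then (7) gives $\inf m>m_e$, again incompatible with (5). So $h=h_e$ in every frozen limit, and (7) gives $m\equiv m_e$. ∎

This settles **strong coupling**. After time $t_0+1$, both $x$ and $\tilde x$ equal $m_e+O+o(1)$ in every $L^p$. Hence $\mathbb E(1-q)=F'(m_e)+o(1)$, and by (8),
$$\mathbb E[(1-q)\xi^2]\le-\kappa(\mathbb E\xi)^2+C\operatorname{Var}\xi .$$
Since $J\to\infty$, the energy in (4) decays exponentially.

### 2.3 Response of a neuron to the mean field

Write $\delta m=m-\tilde m$, $\delta h=\mathbb Eh-\mathbb E\tilde h$ and $N=\sup|\delta m|$. Both remaining regimes will be closed by the following lemma.

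**Lemma 6.** *Let $K\ge0$ be a fixed exponentially decaying kernel on $[0,\infty)$, with mass $\chi$ and $\lim J\chi<1$. If*
$$\delta m=K*(J\delta m+\delta h)+o(1)N,\tag{9}$$
*then $N=0$ for large $n$.*

*Proof.* From $\delta h'=-\varepsilon(b\,\delta m+\delta h)$ we get $|\delta h'|\le2\varepsilon bN$. Hence $K*\delta h=\chi\,\delta h+o(1)N$. Put $\chi'=\chi/(1-J\chi)$ and $e=\delta m-\chi'\delta h$. Then $e=JK*e+o(1)N$, so $e=o(1)N$. Finally, $\delta h'=-\varepsilon((1+b\chi')\delta h+be)$ gives $\delta h=o(1)N$. Thus $N=o(1)N$. ∎

Consider the **intermediate regime**. For $\vartheta\in[0,1]$, drive a neuron by
$$u=J\big(\vartheta m+(1-\vartheta)\tilde m\big),\tag{10}$$
starting from $\vartheta Z_{t_0}+(1-\vartheta)\tilde Z_{t_0}$.

This neuron has $\mathbb E(h-h_e)^2=o(1)$. Indeed, that quantity starts at $o(1)$, and its derivative is
$$-2\varepsilon\big\{\mathbb E(h-h_e)^2+b\,\mathbb E[(h-h_e)(x-m_e)]\big\}.$$
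The last expectation is nonnegative in frozen limits, where $\mathbb E[x\mid h]=M(h+Jm_e)$.

The derivative $(\xi,\zeta)$ of the trajectory in $\vartheta$ solves
$$\xi'=-\beta'(x)\xi+\zeta+J\delta m,\qquad \zeta'=-\varepsilon(b\xi+\zeta).$$
Put $\mathcal E_{s,t}=\exp(-\int_s^t\beta'(x))\le e^{t-s}$. We claim that, for some $p>1$,
$$\mathbb E[\mathcal E_{s,t}^p\mid\mathcal F_s]^{1/p}\le Ce^{-\kappa(t-s)}.\tag{11}$$
With a deterministic field, $\mathbb E\mathcal E_{0,S}=\partial_{x_0}\mathbb Ex_S$, which is at most $1/8$ for large $S$ by (6). From any initial point, comparison of independent copies gives $\|h-\mathbb Eh\|_2\le C_S\varepsilon$ on $[0,S]$. As $\beta'\ge-1$, replacing $h$ by $\mathbb Eh$ moves $x$ by at most $C_S\varepsilon$ in $L^2$. Moreover $\mathcal E_{0,S}$ is a Lipschitz function of $x\in L^2(0,S)$. So $\mathbb E\mathcal E_{0,S}\le1/4$, and $\mathbb E\mathcal E_{0,S}^p\le1/2$ for $p$ near $1$. Iterating proves (11).

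Let $N_t=N+e^{-\varepsilon(t-t_0)/2}$, and let $B$ be the supremum of $\|\zeta_t\|_p/N_t$ over a finite horizon. By (11), $\|\xi_t\|_p\le C(1+B)N_t$. For $t\ge t_0+S$, variation of constants on $[t-S,t]$ gives $\xi_t=R_t\zeta_t+e_t$, with
$$R_t=\int_{t-S}^t\mathcal E_{s,t}\,ds\ge0,\qquad \|e_t\|_p\le\big[C+(Ce^{-\kappa S}+C_S\varepsilon)(1+B)\big]N_t .$$
Since $\zeta'=-\varepsilon(1+bR)\zeta-\varepsilon be$, a large fixed $S$ gives $B\le C+B/2$. Therefore
$$\|\xi_t\|_p+\|\zeta_t\|_p\le CN_t.\tag{12}$$

Let $K(\tau)$ be the expectation of $\mathcal E_{0,\tau}$ for the stationary diffusion with field $H_e=h_e+Jm_e$. Differentiating its mean in the field gives $\chi=\int K=M'(H_e)$. Since $F'(m_e)=J-1/\chi$, (8) gives $J\chi<1$.

For $t-S\le s\le t$, the variable $\mathbb E[\mathcal E_{s,t}\mid\mathcal F_{t-L}]-K(t-s)$ is bounded. By (6) and $h\to h_e$, it tends to zero in probability as $n\to\infty$ and then $L\to\infty$. In the variation of constants formula, replace $\zeta_s$ by $\zeta_{t-L}$, at a cost $C_L\varepsilon N_t$. Hölder's inequality and (12) then give
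$$\mathbb E\xi_t=\int_0^SK(\tau)\,(\mathbb E\zeta+J\delta m)(t-\tau)\,d\tau+\big(O(e^{-\kappa S})+o(1)\big)N_t .$$
Integrate over $\vartheta$ and let $t_0\to-\infty$. As $S$ is arbitrary, (9) follows. So $N=0$, and (12) identifies the two solutions.

## 3. Weak Noise: Pioneers Without a Chain Reaction

Now $D\to0$, with no relation assumed between $D$ and $\varepsilon$. We use two tools from the Appendix. The first keeps the recovery variable from falling too low.

**Lemma 7.** *Let $dy=(k+\varphi_t)dt+\sqrt{2D'}\,dW$ and $dk=-\varepsilon(by+k)dt$, with $D'\in\{D,2D\}$ and $\varphi$ adapted. Assume that $\operatorname{sgn}(y)\varphi_t\le C-|y|^3/8$. Assume also that $\varphi_t\le\ell'$ when $y\ge0$, for constants $0\le\ell'<\ell$. For large $n$ there is a convex function $V(y,k)\ge0$ with $V(0,0)=0$ and*
$$\mathbb E[e^{\nu V_t}\mid\mathcal F_0]\le e^{\nu(V_0-\kappa t)}+e^{C\nu}\qquad(1\le\nu\le\kappa/D).\tag{13}$$
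*Suppose that $V_0$ is bounded or that the process is entire, and fix $C_1$. On any time interval of length $e^{C_1/D}$, outside an event of probability $e^{-2C_1/D}$, the process is* confined: *$V,y,k$ are bounded by a constant, and $k\ge-\ell-o(1)$.*

The second tool concerns the diffusion $\underline x$ in a constant field $H>0$. Its potential $U_H$ has its global minimum at $X(H)$, the largest root of $\beta=H$. There is at most one other well, and it is strictly shallower. Let $\Delta'$ be its depth, or $0$ if it is absent. Fix $\Delta>\Delta'$ and $x_2<X(H)$, and put $T=e^{\Delta/D}$.

- **(K1)** $\mathbb P(\underline x_t<x_2)\le e^{-\kappa/D}$ for $t\ge T$, uniformly over bounded starting points. This holds for all $t\ge0$ if the start is above a fixed level greater than $X(H)$.
- **(K2)** Let $x_1<x_2$, with $\beta<H$ on $[x_1,X(H))$ and $U_H(x_1)-U_H(X(H))>\Delta$. From $x_2$, the probability of reaching $x_1$ before time $3T$ is at most $e^{-\kappa/D}$.

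If a neuron has drift at least $H-\beta(x)$ while confined, these bounds pass to it by comparison. For (K1) we compare over the last $T$ units of time, or from the start if less time has elapsed.

### 3.1 Return of the population to rest

**Lemma 8.** *Entire solutions satisfy $\mathbb E|Z_t-z_*|^2=o(1)$.*

*Proof.* Put $\theta=2/(3\sqrt3)$, $x^\circ=2/\sqrt3$ and $r=\sqrt{(1-J)_+}$. For the difference $y\ge0$ of two independent copies,
$$\varphi\le(1-J)y-y^3/4\le2\theta r^3+o(1).$$
By Lemma 7, in every frozen limit $h$ lies in an interval of length $2\theta r^3$.

If $J\ge1$, then $h$ is deterministic. Two frozen paths satisfy $|y|'\le-|y|^3/4$ on $\mathbb R$, so they coincide. Thus $x=m$ and $m'=m-m^3+h$, and Lemma 5 concludes.

Now let $J<1$. With $(y,k)=Z-z_*$,
$$\frac12\frac d{dt}\mathbb E\Big[y^2+\frac{k^2}{\varepsilon b}\Big]\le-\mathbb E\big[y^2(x^2+xx_*+x_*^2-1)\big]-\frac{\mathbb Ek^2}b+o(1).\tag{14}$$
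The factor multiplying $y^2$ is at least $\kappa$ for $x\ge0$, and for all $x$ if $x_*>x^\circ$. Suppose that $x_*>x^\circ$ or that $\mathbb P(x_t<0)=o(1)$. Then (14) gives $\mathbb Ek^2=o(1)$, and the equation for $\mathbb Ey^2$ alone gives $\mathbb Ey^2=o(1)$. It remains to prove $\mathbb P(x_t<0)=o(1)$ when $x_*\le x^\circ$, that is, when $h_*\le\theta$.

*Step 1: a priori bounds.* Frozen paths are entire solutions of a cubic differential equation, so they are uniformly bounded. Since $m$ lies between their extreme values, comparison places them below the largest root of $x^3-x=\operatorname{ess\,sup}h$. Likewise they lie above the smallest root of $x^3-x=\operatorname{ess\,inf}h$.

If $\mathbb Eh>\theta(1+2r^3)$, this forces $m>x^\circ$. If $\mathbb Eh<-\theta(1+2r^3)$, it forces $m<0$. Both contradict (5). So all frozen limits have $|\mathbb Eh|\le\theta(1+2r^3)$, hence $h\ge-5\theta$ and $x\ge-2$.

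For $x\ge-2$, the function $x^3-x$ lies above its tangent at $4/3$. Therefore
$$m'\le\theta(1+2r^3)-\tfrac{28}{27}-\tfrac{13}3\big(m-\tfrac43\big).$$
It follows that, for large $n$,
$$m\le1+\mu,\qquad \mu=0.19+0.18r^3.$$
Lemma 7 now applies to $Z-z_*$ with any $\ell>J\mu$. Frozen limits thus satisfy $h\ge h_*-J\mu\ge-0.19$, and so $x\ge-1.2$.

*Step 2: a time with few pioneers.* Let $\langle\cdot\rangle$ denote expectation averaged over a past half-line, along a sequence of lengths for which the averages converge. The equations for the first two moments give
$$\langle h\rangle=c-b\langle x\rangle=\langle x^3-x\rangle,\qquad \langle x(x^3-x)\rangle\le\langle xh\rangle+D\le\langle x\rangle\langle h\rangle+D .$$
Since $(x-x^\circ)(x^3-x-\theta)\ge0$ for all $x$, we get $(x^\circ-\langle x\rangle)(\langle h\rangle-\theta)\le D$. Also $x^\circ-\langle x\rangle\ge(\langle h\rangle-\theta)/b$. Hence $\langle h\rangle\le\theta+o(1)$. For $g(x)=(x-1)^2(x+2)$ this yields
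$$\langle g\rangle=\langle h\rangle+2(1-\langle x\rangle)\le\tfrac{11}7\theta+o(1),\qquad \tfrac{11}7\theta<0.605 .$$
Differentiating $\mathbb E[x^4/4-x^2/2-hx]+\frac J2\operatorname{Var}x$ gives $\langle(h+Jm-\beta(x))^2\rangle=O(D+\varepsilon)$.

Averaging $g+(D+\varepsilon)^{-1/2}(h+Jm-\beta(x))^2$, we find arbitrarily early times $t_n$ at which, in the limit,
$$\mathbb Eg(x)\le0.605\qquad\text{and}\qquad\beta(x)=h+Jm\ \text{ a.s.}$$
For $x\ge-1.2$ we have $g(x)\ge0.416-1.92(x-0.6)$. At these times, therefore, $m>1/2$ and
$$\beta(x)\ge H_1:=h_*+J(\tfrac12-\mu)>0 .$$
So either $x\ge X(H_1)$ or $-r<x<0$. Since $g\ge2$ on $[-1,0]$ and $g\ge0$ on $[-2,\infty)$, the second alternative has probability at most $0.3025$.

*Step 3: no further chain reaction.* Set $m_1=\mu$ if $r\ge0.6$, and $m_1=1/2$ otherwise. Put
$$H_0=h_*/2+J(m_1-\mu)\in(0,H_1).$$
Take $\ell=J\mu+h_*/4$ in Lemma 7. While $m\ge m_1$, a confined neuron has drift at least $H_0-\beta(x)$.

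Suppose that $m$ first reaches $m_1$ at a time $t_n'>t_n$. By (K1), the neurons in the first alternative have $x\ge X(H_0)-o(1)$ at $t_n'$, with probability $1-o(1)$. The others have $x\ge-r-o(1)$, because the frozen drift is positive on $x\le-r$.

If $r\ge0.6$, then $X(H_0)>r$ gives $m(t_n')\ge0.395r-o(1)$. This exceeds $\mu$, since $0.395r-\mu$ is concave in $r$ and positive at $r=0.6$ and $r=1$.

If $r<0.6$, then $H_0>0.17>\theta r^3$. Since $\theta r^3$ is the local maximum of $\beta$, the second alternative is empty. Hence $m(t_n')\ge H_0^{1/3}-o(1)>1/2$.

Both cases are contradictory. As $t_n$ can be arbitrarily early, $m>m_1$ at all times. Then (K1) gives $\mathbb P(x_t<0)=o(1)$. ∎

### 3.2 Passages near the separatrix

Lemma 8 still allows small oscillations. To exclude them, we show that a neuron is sensitive to its input only on rare occasions.

Consider the neuron driven by (10), so that $u=Jx_*+o(1)$. Put $H_*=\beta(x_*)>0$ and apply Lemma 7 to $Z-z_*$ with $\ell=H_*/4$. A confined neuron has drift $Y+o(1)$, where
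$$Y=h+Jx_*-\beta(x)\ge\tfrac34H_*-\beta(x)-o(1).$$
Take $H=H_*/2$. Because the resting well is the deeper one, we can fix $x_1$ and $\Delta$ so that (K1) and (K2) hold *with the same $T$*. Choose $x_2>\max(x_1,0)$ close enough to $X(H)$ that $\beta'(x_2)>0$.

Define the convex set
$$\mathcal R=\{V\le C_0,\ x\ge x_2\},$$
which contains $z_*$. For $C_0$ large, (13) and (K1) show that a neuron started with bounded $V$ is in $\mathcal R$ after time $T$, with probability $1-o(1)$.

Fix $T_1\ge1$. For a neuron started at time $s$, let $B_\tau$ be the event that $\tau\ge s+T_1$ and $\int_{\tau-T_1}^\tau\beta'(x)\le1$. On this event the voltage dynamics has recently failed to contract.

**Lemma 9.** *For $T_1$ large enough, any start in $\mathcal R$, and any later interval $I$ of length at most $T$,*
$$\int_I\mathbb E\big[\mathbf 1_{B_\tau}e^{V_\tau}\big]d\tau\le e^{-\kappa/D}.$$

*Proof.* Take $C_1=2\Delta$ in Lemma 7. By (13) and Cauchy–Schwarz, loss of confinement contributes at most $C/T$. On confinement $e^V$ is bounded.

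Let $\mathcal M=\{|Y|\le\gamma,\ \beta'(x)\le\gamma\}$, a neighborhood of the separatrix. For small $\gamma$, a confined neuron with $x>x_1$ is outside $\mathcal M$. By (K1) and (K2), the neuron visits $\mathcal M$ during $I$, extended backward by $T_1$, with probability at most $e^{-\kappa_1/D}$. The constant $\kappa_1$ does not depend on $\gamma$.

From a confined point $(x,h)\in\mathcal M$, we have $Y\ge-3\gamma$ on $[x,x_2]$ at fixed $h$. Indeed, $\{\beta'\le\gamma\}$ is a subinterval of $[-1,1]$, and to its right $Y$ decreases to a positive value at $x_2$. An added drift $4\gamma$ therefore carries the neuron to $x_2$ within time $T_2=C/\gamma$, with probability $1-o(1)$.

By Girsanov's theorem, the same passage occurs without the added drift with probability at least $e^{-C\gamma/D}$, where $C$ does not depend on $\gamma$. By (K2), a later return to $\mathcal M$ within $I$ has probability $o(1)$. Given a first visit, the expected number of visits spaced by $T_2$ is thus at most $2e^{C\gamma/D}$. Fix $\gamma$ with $C\gamma<\kappa_1/2$. The times lying within $T_1$ of a visit then contribute at most $Ce^{-\kappa_1/(2D)}$.

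It remains to treat $B_\tau$ when there is no visit during $[\tau-T_1,\tau]$. Outside $\mathcal M$ we have $\beta'\ge\gamma-2Y^2/\gamma^2$, so on this interval
$$\int Y^2\ge\gamma^2(\gamma T_1-1)/2 .$$
Itô's formula for the bounded quantity $U_{h+Jx_*}(x)$ gives
$$-\sqrt{2D}\int Y\,dW-\tfrac12\int Y^2\ge\tfrac12\int Y^2-C-o(1)\ge4\Delta$$
for large $T_1$. By the exponential martingale inequality, this has probability at most $e^{-2\Delta/D}=T^{-2}$. ∎

### 3.3 Response in the presence of trapped pioneers

Fix a final time $t$ and a smooth function $\psi$ with $|\nabla\psi|\le1$. Let $\Psi(s,z)=\mathbb E_{s,z}\psi(Z_t)$. For a bounded adapted control $\mathsf v$, solve
$$\xi'=-\beta'(x)\xi+\zeta-\mathsf v,\qquad \zeta'=-\varepsilon(b\xi+\zeta).$$
Variation of constants and the Markov property give, for $s\le s'\le t$,
$$\nabla\Psi(s,z)\cdot(\xi_s,\zeta_s)=\mathbb E\big[\nabla\Psi(s',Z_{s'})\cdot(\xi_{s'},\zeta_{s'})\big]+\mathbb E\int_s^{s'}\mathsf v_\tau\,\partial_x\Psi(\tau,Z_\tau)\,d\tau.\tag{15}$$

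The control $\mathsf v=2\cdot\mathbf 1_{B_\tau}\xi$ restores contraction along every path. It changes the coefficient of $\xi$ to $\alpha=-\beta'(x)-2\cdot\mathbf 1_{B_\tau}$. Comparing the nonnegative function $1+\beta'(x)$ with its moving average over length $T_1$ gives
$$\int_{\tau_1}^{\tau_2}\alpha\le T_1+1-(\tau_2-\tau_1)/T_1 .$$
Hence the solution of $R'=\alpha R+1+\varepsilon R(1+bR)$, started at zero, stays in $[0,C]$ for small $\varepsilon$. If a forcing $\mathsf f$ is added to $\xi'$, the variable $\hat\xi=\xi-R\zeta$ satisfies
$$\hat\xi'=(\alpha+\varepsilon bR)\hat\xi+\mathsf f,\qquad \zeta'=-\varepsilon(1+bR)\zeta-\varepsilon b\hat\xi .$$
Therefore
$$|\xi_{s+\tau}|+|\zeta_{s+\tau}|\le C\big[(e^{-\kappa\tau}+\varepsilon e^{-\varepsilon\tau})|\xi_s|+e^{-\varepsilon\tau}|\zeta_s|+\sup|\mathsf f|\big].\tag{16}$$

We now bound the cost of this control. Put $\rho=\min(1,\varepsilon T)$ and $d(z,z')=|x-x'|+|h-h'|/\rho$. At time $s$, define
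$$\Lambda=\sup_{\mathcal R}\big(|\partial_x\Psi|+\rho|\partial_h\Psi|\big),\qquad \Pi=\sup e^{-V}|\partial_x\Psi|,\qquad \Omega=\sup_{d(z,z')\le1}\frac{|\Psi(z)-\Psi(z')|}{e^{V(z)}+e^{V(z')}} .$$
Subdividing a segment and using the convexity of $V$ gives
$$|\Psi(z)-\Psi(z')|\le2\Omega\,\big(1+d(z,z')\big)\big(e^{V(z)}+e^{V(z')}\big).\tag{17}$$
For a function of $s$, let $[\,\cdot\,]$ denote the sum of its suprema over the windows $[t-(j+1)T,t-jT]$, for $0\le j\le j_0$. These sums are finite because the flow is Lipschitz. We prove three bounds, uniform in $j_0$.

**(i)** $[\Lambda]\le C+Ce^{-\kappa/D}[\Pi]$.

Use (15) with $s'=t$, $z\in\mathcal R$, $|\xi_s|\le1$, $|\zeta_s|\le\rho$ and the control above. By (16), the perturbation after time $\tau$ is at most $C(e^{-\kappa\tau}+\rho e^{-\varepsilon\tau})$. The sum of this bound over $\tau=0,T,2T,\dots$ is at most $C$. Apply Lemma 9 on each window and sum.

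**(ii)** $[\Omega]\le C+C[\Lambda]$.

Run independent neurons from $z,z'$, with $d(z,z')\le1$, for a time at most $T$. The moments of $x-x'$ stay bounded. So do those of $d$, since $1-e^{-\varepsilon T}\le\rho$. In particular $\Omega\le C$ on the window ending at $t$.

For earlier $s$, use $\Lambda(s+T)$ if both endpoints lie in $\mathcal R$, and (17) otherwise. Let $P$ be the probability of the second case. By Hölder's inequality and (13), its contribution to $\Omega(s)$ is at most
$$C\,\Omega(s+T)\big(e^{-\kappa T}+e^{-\max(V(z),V(z'))}P^{1/3}\big).$$
The bracket is $o(1)$ uniformly in $z,z'$, because $P=o(1)$ for bounded $V$. Hence $\Omega(s)\le C\Lambda(s+T)+\frac12\Omega(s+T)$, which proves (ii).

**(iii)** $[\Pi]\le CD^{-1/2}(1+[\Omega])$.

Let $\Pi_h=\varepsilon\sup e^{-V}|\partial_h\Psi|$. Take $\xi\equiv0$, $\mathsf v=\zeta=\varepsilon e^{-\varepsilon(\tau-s)}$ and $s'=t$ in (15). With (13), this gives $[\Pi_h]\le C+C[\Pi]$.

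Next fix a small $\eta>0$. On $[s,s+\eta]$ take $\xi_\tau=(1-(\tau-s)/\eta)\,\mathcal E_{s,\tau}$ and $\zeta_s=0$. Then $|\mathsf v|\le C/\eta$, $\xi_{s+\eta}=0$ and $|\zeta_{s+\eta}|\le C\varepsilon\eta$.

The martingale $\Psi(\tau,Z_\tau)$ has differential $\sqrt{2D}\,\partial_x\Psi\,dW$. By Itô's isometry, the last term of (15) is at most $C_\eta D^{-1/2}$ times the standard deviation of $\Psi(s+\eta,Z_{s+\eta})$. We bound that deviation by applying (17) to two independent copies, and obtain
$$\Pi(s)\le C\eta\,\Pi_h(s+\eta)+C_\eta D^{-1/2}\,\Omega(s+\eta).$$
For $s\ge t-\eta$ we have $\Pi\le C$. Summing, with $\eta$ small, proves (iii).

Since $D^{-1/2}e^{-\kappa/D}\to0$, the three bounds close:
$$[\Pi]\le CD^{-1/2},\qquad[\Omega]\le C .$$
In particular $\Omega(s)\to0$ as $s\to-\infty$. By (13) and (17), each entire solution is the limit in law, as $t_0\to-\infty$, of the neuron with the same input started from $z_*$ at time $t_0$.

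Start the neurons (10) in this way. They have $\mathbb P(x<0)=o(1)$ by (K1), and they satisfy (14). So $x=x_*+o(1)$ in $L^2$. As $\beta'(x_*)T_1>1$, it follows that $\mathbb E|\alpha+\beta'(x_*)|=o(1)$.

Apply (15) with zero initial data and $\mathsf v=2\cdot\mathbf 1_{B_\tau}\xi-J\delta m$. By (16), $|\xi|+|\zeta|\le CN$. Lemma 9 and the bound on $[\Pi]$ give
$$\partial_\vartheta\mathbb E\psi(Z_t)=\mathbb E\int_{t_0}^tJ\delta m\;\partial_x\Psi\,d\tau=\mathbb E\big[\nabla\psi(Z_t)\cdot(\xi_t,\zeta_t)\big]+o(1)N .$$
Moreover,
$$(\mathbb E\xi)'=-\beta'(x_*)\mathbb E\xi+\mathbb E\zeta+J\delta m+o(1)N .$$
Take $\psi=x$ and $\psi=h$, integrate over $\vartheta$, and let $t_0\to-\infty$. This gives (9) with $K(\tau)=e^{-\beta'(x_*)\tau}$, for which $J\chi=J/(J+3x_*^2-1)<1$.

By Lemma 6 the two entire solutions have the same input, and hence the same law. This excludes the last regime and proves Theorem 1. ∎

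## 4. Synchronization Beyond the Threshold and High-Frequency Stimulation

*Proof of Theorem 2.* Let $0<c<b$, so that $h_*<0$. Fix $0<J<2/3$. As $D\to0$, Laplace's method gives $M(H)\to X(H)$ for $H>0$. Hence $F(m)\to\min(Jm,m-m^3)$ on $[0,\infty)$. By concavity, the maximizer $m_f$ of $F$ on $[0,\infty)$ tends to $\sqrt{1-J}$, and $h_f=F(m_f)$ tends to $J\sqrt{1-J}$. We can thus fix $J,D$ and $\gamma\in(0,m_f)$ with $m_f$ as close to $1$ as desired and
$$0<h_f<|h_*|,\qquad b(m_f-\gamma)-h_f>c+\gamma .$$

Let $\varepsilon\to0$. Lemma 4 applies to frozen limits at times tending to infinity. Its proof does not use $c>b$, and $\operatorname{Var}h$ now starts from zero and varies at speed $O(\varepsilon)$.

Call the network *resting* at time $t$ if $m>m_f$ on $[t-\varepsilon^{-1/2},t]$, and *excited* if $m<-m_f$ there. Frozen limits in $[\varepsilon^{-1/2},2\varepsilon^{-1/2}]$ have $h=h_*<-h_f$, so (7) shows that the network becomes excited. It suffices to prove that, for small $\varepsilon$, each resting time is followed by an excited one. The converse is symmetric, with $-c$ in place of $c$.

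Take any sequence of resting times. While $m\ge m_f-\gamma$, (7) gives $\mathbb Eh\ge-h_f-o(1)$, and so $(\mathbb Eh)'\le-\varepsilon\gamma/2$. Thus $m$ must reach $m_f$, and later $m_f-\gamma$. At the first of these times, (F1) gives $\mathbb Eh\le-h_f+o(1)$.

The frozen limit at the second time therefore has $h=-h_f$, and $m\ge m(0)=m_f-\gamma$ in the past. The roots of $F-h_f$ are $m_f$ and one point below $-m_f$. By (F2), this frozen limit runs from the first root to the second.

So $m<-m_f$ on an interval whose length tends to infinity, with $\mathbb Eh=-h_f+o(1)$ there. By (F1), $m$ cannot return to $-m_f$ until $\mathbb Eh\ge h_f-o(1)$. That takes a time at least $\kappa/\varepsilon$, so the network becomes excited. ∎

*Proof of Corollary 3.* If $\lambda_A>0$, rescale with $\lambda_A$ in place of $\lambda$. Then $c>0$, and $c>b$ is equivalent to
$$\sqrt{\lambda_A}<v_0-f(v_0)/4=55/54,$$
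that is, to $AT_s>d_*$. In this case the rescaled gain is $4/\lambda_A>7/2$, and Sections 2 and 3 apply. If $AT_s<d_*$, the preceding proof applies.

If $\lambda_A\le0$, identity (4) holds in the original variables with $1-q$ replaced by $\lambda_A-q\le-\xi^2/4$. The energy then tends to zero, uniformly over bounded initial values. So the entire solution is unique. ∎

## 5. Discussion

The mechanism proposed in [1] needs pioneers to accumulate. Excitability and confining coupling do not ensure this. When the resting well is deeper, the imbalance of transitions favors rest, and inequality (8) shows that neither noise nor coupling reverses it. Corollary 3 reads anti-resonance in the same terms: a sufficient dose moves the averaged neuron across the equal-area line.

The results have limits. They concern the mean-field equation, and $\varepsilon_0$ comes from compactness, so it is not explicit. Theorem 2 gives recurrent macroscopic spikes but does not prove exact periodicity. Corollary 3 concerns the averaged equation only. The cases $a=1/2$ and $a=2$ remain open. The numerical bound $b\ge7/2$ is needed only in Lemma 8 and is probably not optimal. Finally, the proof uses the symmetry of the cubic, so the threshold for asymmetric models such as Morris–Lecar may take another form.

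## Appendix

### A.1 Moments

For fixed parameters and even $p$, the function $x^p+h^p/\varepsilon$ is a Lyapunov function for (2). So moments are bounded in time.

For two independent copies of an entire solution, put $S=\sup_t\|x-x'\|_p$. Then $\|h-h'\|_p\le bS$. We have $(x^3-x'^3)(x-x')\ge(x-x')^4/4$. Itô's formula at extremal times of $\mathbb E(x-x')^p$ therefore gives
$$S^4/4+(J-1-b)S^2\le2(p-1)D .$$
Hence $(1+J)S^2\le C_p(1+D)$. Next,
$$m'=m-m^3-3m\operatorname{Var}x-\mathbb E(x-m)^3+\mathbb Eh .$$
For $p\ge4$, the quantity $S'=\sup|m|$ thus satisfies $S'^3\le(1+b)S'+c+S^3$. This proves (3).

On a half-line, a supremum is either attained initially or approached at extremal times. The same calculation, applied to $\mathbb E(x-x')^p$ and to $\mathbb Ex^p$, gives the bounds for driven neurons and for the solution of Section 4.

### A.2 Confinement of the recovery variable

We prove Lemma 7. Its hypotheses give $\gamma>0$ such that $\varphi\le\ell-\gamma(1+y)$ for $y\ge0$. They also give $L_1>0$ such that $\varphi\ge0$ for $y\le-L_1$.

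Choose a smooth convex $\Gamma$ that vanishes on $[-L_1,0]$, has slope $-1$ on $y\le-L_1-1$, and has slope $b/\gamma$ on $y\ge\ell/(2b)$. For large $L$, put
$$V=\Gamma(y)+\varepsilon^{-1}\big[(-\ell-k)_++(2+b/\gamma)(k-L)_+\big].$$
Up to $O(D)$, the drift of $V$ is as follows.

- For $k<-\ell$, it is $by+k+\Gamma'(y)(k+\varphi)\le-\min(\ell/2,bL_1)$.
- For $k>L$, it is $-(2+b/\gamma)(by+k)+\Gamma'(y)(k+\varphi)\le C-2k\le-1$.
- For $-\ell\le k\le L$, it is $\Gamma'(y)(k+\varphi)$. This is bounded above, and is at most $-1$ for large $|y|$.

The corners cause no difficulty, since $k$ is $C^1$ in time. As $\Gamma'$ is bounded, the drift of $e^{\nu V}$ is at most $-\kappa\nu e^{\nu V}+e^{C\nu}$ for $1\le\nu\le\kappa/D$. This gives (13). For an entire process, sending the initial time to $-\infty$ gives $\mathbb Ee^{\nu V}\le e^{C\nu}$. The maximal inequality with $\nu=\kappa/D$ then bounds $V$ on intervals of length $e^{C_1/D}$, which is confinement. ∎

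### A.3 Transition times and Kramers' theory

Statements (K1) and (K2) are standard small-noise estimates [19]. For small fixed $\gamma>0$, the one-dimensional mean hitting time formula shows that $X(H)+\gamma$ is reached from any bounded set in mean time at most
$$\exp\big((\max(\Delta',C\gamma^2)+o(1))/D\big).$$
By Markov's inequality, it is reached before $T$ except with exponentially small probability. From there, again with exponentially small exception, the diffusion dominates a stationary copy. Since $\nu_H(x<x_2)\le e^{-\kappa/D}$, this proves (K1).

Statement (K2) is the lower bound on the exit time from an attracted domain. A barrier higher than $\Delta$ is crossed before time $3e^{\Delta/D}$ only with exponentially small probability.

### Sources of the methods

The frozen equation is the model of Desai, Zwanzig and Dawson [11], whose free-energy and order structure are studied in [12]. Reducing stability to a response kernel is in the spirit of [15]. Trading a perturbation for a control in the direction of the noise, as in (15), follows Bismut's method as used by Hairer and Mattingly [16].
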